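# Exact Adaptive Parameter Estimation under Redundant Finite Excitation and Intermittent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite excitation suffices for parameter convergence when the model is exact, but one disturbed interval can bias an estimator permanently. This paper presents a finite-order estimator that recovers $n$ constant parameters exactly, in finite time, under intermittent disturbances of unknown size, location and number. State measurements and arithmetic are assumed exact. Time is divided into windows. Suppose that every parameter direction is excited in at least $d$ undisturbed windows, and that $s$ disturbed windows imitate a wrong parameter. An estimator with $O(n^2)$ memory states succeeds if $d>ns$. For $0<\varepsilon\le1$, one with $O(n^2(14/\varepsilon)^n)$ memory states succeeds if $d>(1+\varepsilon)s$. These counts treat an integer counter as one state and depend on neither $s$ nor time. Without disturbances, both conditions reduce to finite excitation. No estimator can succeed in general at $d=s$. For $n\ge2$, no deterministic finite-order estimator with a mild continuity property can attain $\varepsilon=0$. A randomized variant for open-loop data is also given, as is a safeguard against small persistent disturbances that needs prior bounds and more excitation.

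**Index Terms.** Adaptive parameter estimation, finite excitation, intermittent disturbances, finite-time convergence, estimator order.

## I. Introduction

Classical adaptive estimators converge exponentially under persistent excitation (PE) [2]. Since PE is hard to maintain, much work has replaced it by finite excitation (FE), which requires only one informative interval. Examples are concurrent and composite learning [3], [4] and least squares with regressor mixing [5]. Chen, Na and Huang [1, Theorem 4] proved that, for a disturbance-free system, their Newton-based estimator (NBE) never exceeds its initial error and converges exponentially under FE. Recent designs achieve finite-time or fixed-time convergence under FE [6]–[8].

When disturbances act, these works bound the error instead of making it vanish. The bound can be made arbitrarily small under PE and independence assumptions [9]. Under FE the difficulty is that old data must be retained, so a temporary fault is retained as well.

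Exact recovery from partly corrupted data is well understood in batch form. Minimizing the number of violated equations corrects $c$ errors when the redundancy exceeds $2c$, and convex relaxations succeed under further conditions [10]–[12]. Batch identification of dynamical systems has been analyzed under assumptions on the timing or distribution of attacks [13], [14]. Online robust regression has been analyzed for Gaussian regressors and oblivious corruption [15]. Linear equations can also be compressed while approximately preserving violation counts [16]. However, the usual deterministic streaming construction, used for example in [17], needs memory that grows with the horizon.

In this paper we extend the convergence theorem of [1] to arbitrary intermittent disturbances. With exact measurements and arithmetic, the proposed voting-based estimator (VBE) converges in finite time when the undisturbed excitation outnumbers the misleading windows by a ratio $\rho$. The ratio is $n$ for a design of quadratic order, and $1+\varepsilon$ for a design of order exponential in $n$. We prove that a ratio below one is impossible. For $n\ge2$, ratio one is also impossible for deterministic finite-order estimators with a mild continuity property. To our knowledge, the VBE is the first deterministic estimator that approaches the batch threshold for arbitrary regressors with an order independent of both the horizon and the number of corruptions.

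The design draws on several earlier ideas. For $n=1$, its two deterministic memories are essentially the majority vote of Boyer and Moore [18] and the counters of Misra and Gries [19]. The first memory is an online counterpart of the partition into bases used for batch decoding in [20] and [21, Appendix C.3]. The randomized memory uses Cohen's counting by minimal random ranks [22]. The safeguard uses the determinant argument for online row selection, as in [23].

Section II formulates the problem. Section III constructs the estimator and proves the key lemmas. Sections IV and V treat convergence and robustness, Section VI gives an example, and Section VII concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. For $\theta\in\mathbb R^n$, put $z(\theta)=(\theta^\top,1)^\top$, and let $e=z(0)$. A linear subspace $U\subseteq\mathbb R^{n+1}$ *accepts* $\theta$ if $z(\theta)\perp U$, and *rejects* $\theta$ otherwise.

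## II. Problem Formulation and Preliminaries

### A. Problem formulation

Consider the system
$$\dot x=\varphi(x,u)+\Phi(x,u)\Theta+\Delta(t),\qquad t\ge t_0.\tag{1}$$
Here $x\in\mathbb R^q$ and $u$ are measured exactly, $\varphi$ and $\Phi\in\mathbb R^{q\times n}$ are known, and $\Theta\in\mathbb R^n$ is unknown and constant. We assume that the solution exists for all $t\ge t_0$ and that $\varphi,\Phi$ are measurable and locally bounded along it. The disturbance $\Delta$ is any locally integrable signal. The estimation error is $\tilde\Theta=\Theta-\hat\Theta$.

**Definition 1 ([1]).** The regressor is $\alpha$-FE if $\int_{t_F}^{t_F+T}\Phi^\top\Phi\,dt\ge\alpha I$ for some $t_F\ge t_0$ and $T>0$, where $\alpha>0$.

Fix any $h>0$. Let $t_k=t_0+kh$, and call $I_k=[t_{k-1},t_k]$ the $k$th window.

**Definition 2.** A window is

- *clean* if $\Delta=0$ almost everywhere on it;
- *deceptive* if it is not clean, but $\Delta=\Phi v$ almost everywhere on it for some constant vector $v$;
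- *inconsistent* otherwise.

A window *excites* $v$ if $\Phi v\ne0$ on a subset of it of positive measure. Let $s_k$ be the number of deceptive windows among the first $k$, and let
$$d_k=\min_{v\ne0}\#\{i\le k:\ I_i\text{ is clean and excites }v\}.\tag{2}$$

**Remark 1.** If $\Delta=0$, then $s_k=0$, and FE is equivalent to $d_k\ge1$ for some $k$. Thus $d_k$ measures the redundancy of finite excitation. No single window has to excite every direction. Deceptive windows arise, for example, from a temporary parameter fault or a stealthy attack.

To avoid $\dot x$, we restart the following integrators on each window:
$$\Phi_f(t)=\int_{t_{k-1}}^t\Phi\,d\tau,\qquad \mathcal Y(t)=x(t)-x(t_{k-1})-\int_{t_{k-1}}^t\varphi\,d\tau,$$
$$R_k=\int_{I_k}[\Phi_f,-\mathcal Y]^\top[\Phi_f,-\mathcal Y]\,dt.\tag{3}$$
Then $\mathcal Y=\Phi_f\Theta+\Delta_f$, where $\Delta_f(t)=\int_{t_{k-1}}^t\Delta\,d\tau$.

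**Lemma 1.** The range of $R_k$ accepts $\theta$ if and only if $\Delta=\Phi(\theta-\Theta)$ almost everywhere on $I_k$. The window is inconsistent if and only if $e\in\operatorname{range}R_k$.

*Proof.* Since $R_k\ge0$, acceptance is equivalent to the vanishing of
$$z(\theta)^\top R_kz(\theta)=\int_{I_k}\Big\|\int_{t_{k-1}}^t\big(\Phi(\theta-\Theta)-\Delta\big)d\tau\Big\|^2dt.$$
This proves the first claim. A subspace $U$ rejects every $\theta$ exactly when all vectors of $U^\perp$ have last coordinate zero, that is, when $e\in U$. ∎

Inconsistent windows can therefore be detected and discarded. Put $W_k=\{0\}$ for them, and $W_k=\operatorname{range}R_k$ for all other windows.

### B. Preliminary results and motivations

*1) Newton-based estimator.* One deceptive window can prevent the NBE from converging to $\Theta$. Take $n=q=1$, $\varphi=0$ and $t_0=x(t_0)=0$. Let $\Phi$ be the indicator of $[0,K]$, with $K\ge3$, and let $\Delta$ be the indicator of $[0,1]$.

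The NBE is $\dot{\hat\Theta}=\Gamma(\mathcal N-\mathcal M\hat\Theta)$. Here $\mathcal M$ and $\mathcal N$ are integrals, with common nonnegative weights, of data passed through a low-pass filter with time constant $\kappa$. The filtered disturbance is always at least
$$c_K=\frac{\exp(1/\kappa)-1}{\exp(K/\kappa)-1}>0$$
times the filtered regressor. Hence $\mathcal N\ge(\Theta+c_K)\mathcal M$. The product $\Gamma\mathcal M$ does not depend on $\Delta$, and it is eventually bounded below by a positive constant [1, Section IV]. Therefore $\liminf_{t\to\infty}\hat\Theta(t)\ge\Theta+c_K$.

*2) Batch decoding.* Define
$$J_k(\theta)=\#\{i\le k:W_i\text{ rejects }\theta\},$$
and let $C_k(\theta)$ be the same count restricted to clean windows. By Lemma 1,
$$J_k(\Theta)=s_k,\qquad J_k(\theta)\ge C_k(\theta)\ge d_k\quad(\theta\ne\Theta).\tag{4}$$
Thus $\Theta$ is the unique minimizer of $J_k$ when $d_k>s_k$. This is the classical decoding argument, and it stores every $W_i$. Our aim is to retain its conclusion with a fixed number of states. Table I summarizes the results.

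**Table I. Conditions for exact convergence**

| Estimator | Condition | Memory states |
|---|---|---|
| NBE [1] | FE and $\Delta=0$ | $O(n^2)$ |
| Batch decoding | $d_k>s_k$ | Grows with $k$ |
| VBE, chain memory | $d_k>ns_k$ | $O(n^2)$ |
| VBE, list memory | $d_k>(1+\varepsilon)s_k$ | $O(n^2(14/\varepsilon)^n)$ |

## III. Parameter Estimation under Intermittent Disturbances

The VBE maintains a surrogate cost $\hat J_k$. Starting from $\theta_0=\hat\Theta(t_0)$, it selects at time $t_k$
$$\theta_k=\text{the minimizer of }\hat J_k\text{ nearest to }\theta_{k-1},\tag{5}$$
with ties broken lexicographically. The estimate is constant on $[t_0,t_1]$ and then follows
$$\dot{\hat\Theta}=\frac{\theta_k-\theta_{k-1}}h,\qquad t\in(t_k,t_{k+1}).\tag{6}$$
Thus $\hat\Theta(t_{k+1})=\theta_k$.

Each surrogate below is a nondecreasing function of the set of stored subspaces that reject $\theta$. Its minimizers therefore form a finite union of affine sets, so (5) is well defined. The deterministic memories are designed to satisfy
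$$C_k(\theta)/\rho\le\hat J_k(\theta)\le J_k(\theta)\qquad\text{for all }k,\theta.\tag{7}$$

### A. Chain memory

Store a chain $\mathbb R^{n+1}=V_0\supseteq V_1\supseteq V_2\supseteq\cdots$, with $V_j=\{0\}$ initially for $j\ge1$. When $W=W_k$ arrives, update all indices $j\ge1$ simultaneously by
$$V_j^+=V_j+(W\cap V_{j-1}).\tag{8}$$
Since $V_j\subseteq V_j^+\subseteq V_{j-1}$, the result is again a chain. After the update, set
$$\hat J_k(\theta)=\#\{j\ge1:V_j\text{ rejects }\theta\}.$$

The chain has at most $n+1$ distinct nonzero members. It is stored as an orthonormal basis $f_1,\dots,f_{n+1}$ and integers $0\le\nu_i\le k$, with $V_j=\operatorname{span}\{f_i:\nu_i\ge j\}$.

Update (8) changes only those indices with $V_j\ne V_{j-1}$, of which there are at most $n+1$. The minimizers in (5) are the parameters accepted by the first $V_j$ that does not contain $e$. Each update therefore takes $O(n^4)$ operations.

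**Lemma 2.** The chain memory satisfies (7) with $\rho=n$.

*Proof.* If $W$ accepts $\theta$, then $V_j\subseteq V_j^+\subseteq V_j+W$ shows that $\hat J(\theta)$ does not change. Otherwise, $V_j^+\subseteq V_{j-1}$ shows that it increases by at most one. Hence $\hat J_k\le J_k$.

Now fix $k$ and $\theta$, and let $m=\hat J_k(\theta)$. Each $V_j$ only grows with time, so $V_{m+1}$ accepts $\theta$ throughout the first $k$ updates. Put
$$H=z(\Theta)^\perp,\qquad S=\sum_{j=1}^m\dim(V_j\cap H).$$
The quantity $S$ starts at zero, never decreases, and is at most $nm$.

Consider one of the first $k$ windows that is clean and whose subspace $W$ rejects $\theta$. Then $W\subseteq H$. Also $W\not\subseteq V_m$ before the update, since otherwise $V_{m+1}^+\supseteq W$ would reject $\theta$. Because $W\subseteq H$,
$$V_j^+\cap H=(V_j\cap H)+(W\cap V_{j-1}),$$
and the two summands intersect in $W\cap V_j$. This window therefore increases $S$ by
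$$\sum_{j=1}^m\big[\dim(W\cap V_{j-1})-\dim(W\cap V_j)\big]=\dim W-\dim(W\cap V_m)\ge1.$$
It follows that $C_k(\theta)\le nm$. ∎

### B. List memory

Fix $0<\varepsilon\le1$, and put
$$p=\lceil2n/\varepsilon\rceil,\qquad N_g=\binom{p+g}{g},\quad 0\le g\le n.$$
Store an initially empty list of distinct nonzero subspaces $U$ with positive integer weights $w(U)$. An unlisted subspace has weight zero.

For $1\le g\le n$, a *$g$-crowd* is a set of $N_g$ listed subspaces, all of one dimension $r$, whose sum has dimension at most $r+g$.

When a nonzero $W_k$ arrives, increase its weight by one. Then repeat the following reduction until no crowd remains.

1. Choose a $g$-crowd with the least possible $g$, using list order to break ties. Let $F$ be the sum of its members and $w_*$ their least weight.
2. Subtract $w_*$ from the weight of each member, and delete members of weight zero.
3. Add $w_*(N_g-N_{g-1})$ to the weight of $F$.

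The surrogate is
$$\hat J_k(\theta)=\sum_{U\text{ rejects }\theta}w(U).$$

**Lemma 3.** The number of reductions per window is bounded in terms of $n$ and $\varepsilon$. Afterwards, the list has at most $(14/\varepsilon)^n$ members.

*Proof.* A reduction deletes at least one member and creates at most one, of larger dimension. The nonnegative integer $\sum_U(n+2-\dim U)$, summed over the list, therefore strictly decreases. So the reductions terminate.

When no crowd remains, there are fewer than $N_{n+1-r}$ members of each dimension $r\le n$, because their sum lies in $\mathbb R^{n+1}$. There is at most one member of dimension $n+1$. Since $p+n+1\le5n/\varepsilon$, the list size is at most
$$\sum_{g=0}^nN_g=\binom{p+n+1}{n}\le\Big(\frac{5\exp(1)}{\varepsilon}\Big)^n\le\Big(\frac{14}{\varepsilon}\Big)^n.$$
This also bounds the decreasing integer at the start of the next update. ∎

**Lemma 4.** The list memory satisfies $J_k/(1+\varepsilon)\le\hat J_k\le J_k$. In particular, it satisfies (7) with $\rho=1+\varepsilon$.

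*Proof.* Fix $\theta$, put $a=1+1/p$, and define
$$J^*(\theta)=\sum_{U\text{ rejects }\theta}w(U)\,a^{\dim U-1}.$$
We show that $\hat J\le J\le J^*$ is invariant. It holds initially and is preserved when $W_k$ is inserted. It remains to show that a reduction neither increases $\hat J$ nor decreases $J^*$.

No subspace of dimension less than $r+g$ contains more than $N_{g-1}$ members of the chosen crowd. For $g=1$ this holds because the members are distinct, and for $g\ge2$ it follows from the minimality of $g$. In particular, $\dim F=r+g$.

If $F$ accepts $\theta$, so does every member, and both sums are unchanged.

Suppose that $F$ rejects $\theta$. The members that accept $\theta$ lie in $F\cap z(\theta)^\perp$, which has dimension $r+g-1$. Thus at least $N_g-N_{g-1}$ members reject $\theta$. Step 2 removes at least as much from $\hat J$ as step 3 adds.

For $J^*$, step 2 removes at most $w_*N_ga^{r-1}$. Since $N_g-N_{g-1}=N_g/(1+g/p)$, step 3 adds
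$$w_*N_ga^{r-1}\frac{(1+1/p)^g}{1+g/p}\ge w_*N_ga^{r-1}.$$
This proves the invariant. Finally, $J^*\le a^n\hat J$ and $a^n\le\exp(\varepsilon/2)\le1+\varepsilon$. ∎

**Remark 2.** Every loss of accuracy is accompanied by a gain in dimension, and the dimension cannot exceed $n+1$. This is why the relative error does not accumulate over an unbounded horizon. The search for crowds and the minimization (5) are finite procedures, but we do not claim that they are efficient for the list memory.

### C. Sampled memory

Fix an odd integer $P$. For window $j$, draw independent exponential variables $E_j^1,\dots,E_j^P$ of mean one. Store the $P$ increasing families
$$F^i_k(\tau)=\sum_{j\le k:\ E_j^i\le\tau}W_j,\qquad\tau\ge0.$$
The update adds $W_k$ to the $i$th family for $\tau\ge E_k^i$. Each family has at most $n+1$ jumps, so one basis and $n+1$ thresholds describe it.

Let $\tau_i(\theta)$ be the first $\tau$ at which $F_k^i(\tau)$ rejects $\theta$, or $\infty$ if there is none. Set
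$$\hat J_k(\theta)=1/\operatorname{median}_i\tau_i(\theta).$$

## IV. Convergence Analysis

The *order* of an estimator is its number of scalar states, including counters. The first theorem holds along every trajectory, so $u$ and $\Delta$ may depend on past estimates.

**Theorem 1.** Apply the VBE (3), (5), (6) to system (1), with exact measurements and arithmetic. Use either

- the chain memory, with $\rho=n$ and total order $O(n^2+qn)$; or
- the list memory, with $\rho=1+\varepsilon$, $0<\varepsilon\le1$, and total order $O(n^2(14/\varepsilon)^n+qn)$.

For every $\Theta$, every $\hat\Theta(t_0)$ and every locally integrable $\Delta$, the following hold.

1. If $s_k=0$, then $\|\tilde\Theta(t)\|$ is nonincreasing on $[t_0,t_{k+1}]$.
2. If $d_k>\rho s_k$, then $\hat\Theta(t_{k+1})=\Theta$. If this inequality holds for all $k\ge k_0$, then $\tilde\Theta(t)=0$ for all $t\ge t_{k_0+1}$.
3. If $\Delta=0$ and $\Phi$ is $\alpha$-FE, then $\tilde\Theta(t)=0$ for $t\ge t_*:=t_F+T+2h$. Moreover, for every $\lambda>0$ and $t\ge t_0$,
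$$\|\tilde\Theta(t)\|\le\exp\big(-\lambda(t-t_*)\big)\|\tilde\Theta(t_0)\|.$$

*Proof.* Equations (3), (5) and (6) need $O(n^2+qn)$ states, and the memories were counted in Section III. Lemmas 2 and 4 give (7).

1) Let $1\le i\le k$. Since $s_i=0$, we have $C_i=J_i$. By (7), the minimizers of $\hat J_i$ are exactly the zeros of $J_i$. They form an affine set containing $\Theta$, and $\theta_i$ is the orthogonal projection of $\theta_{i-1}$ onto this set. On $[t_i,t_{i+1}]$, therefore,
$$\|\tilde\Theta(t)\|^2=\|\Theta-\theta_i\|^2+\Big(\frac{t_{i+1}-t}{h}\Big)^2\|\theta_i-\theta_{i-1}\|^2,$$
which is nonincreasing.

2) For every $\theta\ne\Theta$, (4) and (7) give
$$\hat J_k(\theta)\ge d_k/\rho>s_k\ge\hat J_k(\Theta).$$
Thus $\theta_k=\Theta$, and both claims follow from (6).

3) Here $s_k=0$ for all $k$, and $d_k\ge1$ once $t_k\ge t_F+T$. The first such $k$ has $t_{k+1}\le t_*$. Apply part 2 after $t_*$ and part 1 before it. ∎

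**Remark 3.** Parts 1 and 3 contain both conclusions of [1, Theorem 4]. Finite-time convergence for $\Delta=0$ is already known [6], and the new assertion is part 2. It needs no bound on the amplitude of $\Delta$, and it permits $s_k\to\infty$. For example, suppose that every direction is excited in at least $D$ windows and that at most $c$ windows are disturbed. Then $d_k\ge D-c$ and $s_k\le c$, so the list memory succeeds when $D>(2+\varepsilon)c$. The batch condition is $D>2c$.

**Remark 4.** The counters can grow as large as $k$. If a bound $s_k\le\bar s$ is known, the chain can be truncated after $V_{\bar s+1}$. This replaces $\hat J_k$ by $\min\{\hat J_k,\bar s+1\}$, which has the same minimizers, and keeps the counters bounded.

For open-loop data, randomization gives the ratio $1+\varepsilon$ at polynomial order.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $0<\beta<1$. Use the sampled memory with
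$$P\ge C\varepsilon^{-2}\big(n+\ln(1/\beta)\big),$$
so that the order is $O(Pn^2+qn)$. Fix a trajectory of (1) that does not depend on the random draws, and fix $k$ with $d_k>(1+\varepsilon)s_k$. With probability at least $1-\beta$, we have $\theta_j=\Theta$ for every $j\ge k$ such that $s_j=s_k$.

*Proof.* If $s_k=0$, then $\Theta$ is the only zero of $\hat J_k$. Otherwise, put $\tau=\ln2/(s_k\sqrt{1+\varepsilon})$. The subspaces $F_k^i(\tau)$ are independent and identically distributed, and each accepts $\theta$ with probability $\exp(-\tau J_k(\theta))$. By (4), this probability is
$$2^{-1/\sqrt{1+\varepsilon}}\ge\tfrac12+\tfrac{\varepsilon}{10}$$
for $\theta=\Theta$, and at most
$$2^{-\sqrt{1+\varepsilon}}\le\tfrac12-\tfrac{\varepsilon}{10}$$
for every other $\theta$.

The class of sets $\{U:U\text{ accepts }\theta\}$, indexed by $\theta$, has VC dimension at most $n+1$. Indeed, in a shattered family no subspace lies in the sum of the others, so the partial sums strictly increase in dimension.

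For a class of VC dimension $V$, a sample of size $C'\eta^{-2}(V+\ln(1/\beta))$, with $C'$ absolute, estimates all probabilities within $\eta$ with probability at least $1-\beta$ [24, Theorem 6.8]. Take $\eta=\varepsilon/20$. On this event, a majority of the $F_k^i(\tau)$ accept $\Theta$, and only a minority accept any other parameter. Hence
$$\hat J_k(\Theta)<1/\tau\le\hat J_k(\theta)\qquad(\theta\ne\Theta).$$
In both cases, later non-deceptive windows leave $\hat J(\Theta)$ unchanged and cannot decrease any other value. ∎

We next show that the ratio $1+\varepsilon$ cannot be improved for deterministic estimators. It suffices to consider
$$\dot x=u^\top\Theta+\Delta,\qquad x(t_0)=0,\quad u\in\mathbb R^n.\tag{9}$$

Call an estimator *$\rho$-resilient* if $\hat\Theta\to\Theta$ on every trajectory of (9) with $d_k>\rho s_k$ for all large $k$. It has order $M$ if a state $\xi(t_k)\in\mathbb R^M$, together with $k$ and the subsequent data, determines all subsequent estimates.

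Some restriction is needed to prevent one real number from encoding the whole history. Consider data with $x\equiv0$ and with $u$ piecewise constant on a fixed partition of $[t_0,t_k]$. Let the values of $u$ depend affinely on a parameter in a nonempty open subset of a Euclidean space. Call the estimator *regular* if, for every such family, $\xi(t_k)$ is continuous in the parameter on some nonempty open subset.

Differential equations with locally Lipschitz right-hand sides are regular. Both deterministic VBEs are regular too: their states depend semialgebraically on the parameter, and a semialgebraic map is continuous off a set of lower dimension.

**Theorem 3.** For deterministic estimators of (9), the following hold.

1. No estimator is $\rho$-resilient for $\rho<1$, even with unlimited memory.
2. If $n\ge2$, no regular estimator of finite order is $1$-resilient.
3. If $n\ge2$ and $\rho>1$, every regular $\rho$-resilient estimator has order
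$$M\ge\Big\lfloor\frac{n^2}4\Big\rfloor\Big\lceil\frac1{\rho^2-1}\Big\rceil.$$

*Proof.* To *apply $(A,\theta)$* on a window means to let $u^\top$ run through the rows of $A$ for equal times, with $\dot x=u^\top\theta$. This window is clean if $A(\theta-\Theta)=0$, and deceptive otherwise. It excites $v$ exactly when $Av\ne0$. Every experiment below ends with $u=0$ and $\dot x=0$ forever.

1) Apply $(I,0)$ and then $(I,v)$, with $v\ne0$. The data are compatible with both $\Theta=0$ and $\Theta=v$, and in both cases $d_k=s_k=1$ for $k\ge2$. The estimate cannot converge to both.

2) and 3) Let $\rho\ge1$, and let $m\ge1$ be an integer with $\rho^2(m-1)<m$. We prove that $M\ge mr(n-r)$, where $r=\lfloor n/2\rfloor$. For a sufficiently large integer $a$, there is an integer $b\ge1$ with
$$\rho a(m-1)<b<am/\rho.\tag{10}$$

Let $X_1,\dots,X_m$ range over $m$ disjoint open balls in $\mathbb R^{r\times(n-r)}$. Apply each pair $([I_r,X_i],0)$ on $a$ windows, and denote the resulting state by $\xi(X)$.

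Suppose that $M<mr(n-r)$. By regularity and invariance of domain, there are $X\ne X'$ with $\xi(X)=\xi(X')$. Choose $i$ with $X_i\ne X_i'$. The kernel of $[I_r,X_i]$ differs from every kernel of $[I_r,X_j']$ and has the same dimension. A real vector space is not a finite union of proper subspaces. Hence there is $v\ne0$ with
$$[I_r,X_i]v=0,\qquad[I_r,X_j']v\ne0\quad(1\le j\le m).$$

Continue both experiments in the same way. First apply $(I,v)$ on $b$ windows. Then apply $(A_v,0)$ on $am$ windows, where $\ker A_v=\operatorname{span}\{v\}$.

For the experiment $X'$, take $\Theta=0$. There are exactly $b$ deceptive windows. The first $am$ windows are clean and excite $v$. The last $am$ are clean and excite every direction not parallel to $v$. Thus eventually $d_k\ge am>\rho s_k$, and the estimate must converge to $0$.

For the experiment $X$, take $\Theta=v$. At most $a(m-1)$ windows are deceptive, while the $b$ middle windows are clean and excite every direction. Thus eventually $d_k\ge b>\rho s_k$, and the estimate must converge to $v$.

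The two estimates coincide after the first $am$ windows, a contradiction. Hence $M\ge m\lfloor n^2/4\rfloor$. For $\rho=1$, every $m$ is admissible. For $\rho>1$, take $m=\lceil1/(\rho^2-1)\rceil$. ∎

**Corollary 1.** For $n\ge2$, a regular deterministic $\rho$-resilient estimator of finite order exists if and only if $\rho>1$. For $n=1$, it exists if and only if $\rho\ge1$. For $n\ge2$ and $\rho\ge n$, its least possible order is $n^2$ up to absolute constant factors.

*Proof.* Combine Theorems 1 and 3. ∎

## V. Robustness Analysis

The subspace tests above are exact, so an arbitrarily small persistent disturbance can make every window inconsistent. We now add a safeguard with $O(n^2)$ states. Unlike Theorem 1, it uses prior bounds.

Assume that $\|\Theta\|\le\mu$ for a known $\mu$, and set $\theta_0=0$. Choose $\sigma\in(0,1]$, $\gamma>0$ and an integer $c\ge0$. For every window, including inconsistent ones, compute
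$$\bar R_k=\frac{R_k}{\max\{1,\operatorname{tr}R_k\}},\qquad g_k=\lambda_{\max}(G_{k-1}^{-1}\bar R_k),$$
$$G_k=G_{k-1}+\ell_k\bar R_k,\qquad G_0=\sigma I,\qquad
\ell_k=\begin{cases}0,&g_k\le1,\\ \min\{1,\gamma/g_k\},&g_k>1.\end{cases}\tag{11}$$
With $Q_k(\theta)=z(\theta)^\top G_kz(\theta)$, define
$$\vartheta_k=\begin{cases}\theta_k,&Q_k(\theta_k)\le(1+\gamma)^c\sigma(1+\mu^2),\\ \arg\min Q_k,&\text{otherwise.}\end{cases}\tag{12}$$
Recursion (5) is unchanged, but (6) now interpolates $\vartheta_k$, with $\vartheta_0=0$.

Call a window *$\delta$-quiet* if $\int_{I_k}\|\Delta_f\|^2dt\le\delta^2$. For instance, $\|\Delta\|\le\bar\Delta$ on the window gives $\delta^2=h^3\bar\Delta^2/3$. Put
$$L=2(n+1)\log_2(2/\sigma),\qquad\mathcal E=(1+\gamma)^c\big(\sigma(1+\mu^2)+L\delta^2\big).$$

**Theorem 4.** Use (11) and (12) with either deterministic memory. Suppose that $\|\Theta\|\le\mu$ and that all but at most $c$ of the first $k$ windows are $\delta$-quiet. Let $B\ge1$ bound $\operatorname{tr}R_i$ on these quiet windows.

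1. We have $\sigma I\le G_k\le(\sigma+L)I$ and $\|\vartheta_k\|^2\le\mathcal E/\sigma$.
2. Suppose that, for each unit vector $v$, more than $L/\log_2(1+\gamma)$ of these quiet windows satisfy $\int_{I_i}\|\Phi_fv\|^2dt\ge\alpha'>0$. Then
$$\|\vartheta_k-\Theta\|^2\le4B\mathcal E/\alpha'.$$
3. If $\delta=0$ and $d_k>\rho s_k$, then $\vartheta_k=\Theta$. If $\Delta=0$, then $\vartheta_k=\theta_k$ for all $k$.

*Proof.* 1) Put $D=(n+1)^{-1}\log_2(\det G_k/\det G_0)$. Update $i$ multiplies the determinant by at least $1+\ell_ig_i\ge2^{\ell_i}$. Hence $\sum_{i\le k}\ell_i\le(n+1)D$. Since $\operatorname{tr}\bar R_i\le1$, the arithmetic–geometric mean inequality gives
$$2^D\le\frac{\operatorname{tr}G_k}{(n+1)\sigma}\le\frac{1+D}{\sigma}\le\frac{2^{1+D/2}}{\sigma}.$$
Therefore
$$\sum_{i\le k}\ell_i\le\log_2\frac{\det G_k}{\det G_0}\le L,\tag{13}$$
which proves the bounds on $G_k$.

A quiet window increases $Q(\Theta)$ by at most $\ell_i\delta^2$. Any other window multiplies it by at most $1+\gamma$, because $\ell_i\bar R_i\le\gamma G_{i-1}$. Thus (13) gives $Q_k(\Theta)\le\mathcal E$. Both cases of (12) then give $Q_k(\vartheta_k)\le\mathcal E$. The bound on $\vartheta_k$ follows from $G_k\ge\sigma I$.

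2) A window with $0<\ell_i<1$ multiplies the determinant by at least $1+\gamma$. By (13), there are at most $L/\log_2(1+\gamma)$ such windows. Every other window satisfies $\bar R_i\le G_i\le G_k$.

If $\vartheta_k\ne\Theta$, apply the excitation assumption to the direction of $\vartheta_k-\Theta$. At least one of the resulting windows satisfies $\bar R_i\le G_k$. With $y=z(\vartheta_k)-z(\Theta)$,
$$\frac{\alpha'}B\|\vartheta_k-\Theta\|^2\le y^\top\bar R_iy\le y^\top G_ky\le2Q_k(\vartheta_k)+2Q_k(\Theta)\le4\mathcal E.$$

3) For the first claim, Theorem 1 gives $\theta_k=\Theta$. This passes the test in (12), because $Q_k(\Theta)\le\mathcal E$ and $\delta=0$.

If $\Delta=0$, the successive projections in (5) are onto nested affine sets containing $\Theta$. Hence $\theta_k$ is the projection of $0$ onto the last set, and $\|\theta_k\|\le\mu$. Also $R_iz(\theta_k)=0$ for $i\le k$. Thus $Q_k(\theta_k)=\sigma(1+\|\theta_k\|^2)$, which passes the test. ∎

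**Remark 5.** The bounds do not depend on the disturbance in the $c$ exceptional windows. For $c\ge1$ and $\gamma=1/c$, more than $cL$ exciting quiet windows per direction suffice, and $(1+\gamma)^c<3$. For $c=0$ and $\gamma=2^L$, one such window per direction suffices, which FE provides. At fixed $\sigma$ the error bound has a floor of order $\sqrt\sigma$. If a small level $\delta>0$ is known, the choice $\sigma=\delta^2$ gives an error of order $\delta\sqrt{\log(1/\delta)}$ under the excitation assumption of part 2.

## VI. Numerical Example

The following example can be checked by hand. Take (9) with $\Theta=(1,2)^\top$, $h=1$ and $\theta_0=0$. Let $u$ be constant on each window and zero after the fifth. The disturbance is $\Delta=-30$ on the first window and zero afterwards.

For $k\le5$, the subspace $W_k$ is spanned by $w_k=(u^\top,-\dot x)^\top$. Table II shows the chain memory, with angle brackets denoting span.

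**Table II. Evolution of the VBE**

| $k$ | $u^\top$ | $\dot x$ | $V_1$ | $V_2$ | $\theta_k^\top$ |
|---|---|---|---|---|---|
| 1 | $(10,10)$ | $0$ | $\langle w_1\rangle$ | $\{0\}$ | $(0,0)$ |
| 2 | $(1,0)$ | $1$ | $\langle w_1,w_2\rangle$ | $\{0\}$ | $(1,-1)$ |
| 3 | $(0,1)$ | $2$ | $\mathbb R^3$ | $\{0\}$ | $(1,-1)$ |
| 4 | $(1,-1)$ | $-1$ | $\mathbb R^3$ | $\langle w_4\rangle$ | $(-\frac12,\frac12)$ |
| 5 | $(1,1)$ | $3$ | $\mathbb R^3$ | $\langle w_4,w_5\rangle$ | $(1,2)$ |

Here $s_5=1$ and $d_5=3>ns_5$, so the final value agrees with Theorem 1. Least squares on the same five equations returns $(-97/203,\,106/203)^\top$. Least absolute deviations also fails, since its cost is $30$ at $\Theta$ and $7$ at the origin.

## VII. Conclusion

With exact measurements and arithmetic, convergence under finite excitation extends to arbitrary intermittent disturbances, provided the clean excitation outnumbers the deceptive windows by a fixed ratio above one. The estimator order is independent of the horizon and of the number of disturbances. For $n\ge2$, this range of ratios is exactly what regular deterministic finite-order estimators can achieve.

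Two questions remain open. At ratio $1+\varepsilon$, our deterministic order is exponential in $n$, whereas the lower bound is of order $n^2/\varepsilon$. Under persistent disturbances, Theorem 4 requires a known bound on the number of exceptional windows, and logarithmically more excitation than the chain memory.
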